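# Storage and Pivoting in Sign-Invariant One-Pass Solvers for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ABS method reads the equations of a linear system of order $n$ once and carries some real numbers from each step to the next. With pivoting, $\lfloor (n+1)^2/4\rfloor$ numbers are enough. We find how many are needed when pivoting is restricted. We consider all deterministic one-pass methods whose stored numbers are continuous in the data on each of $N$ open sets, called pivot patterns, and are unchanged when an equation is multiplied by $-1$. Only storage between steps is counted. Without pivoting ($N=1$) the least storage is exactly $n(n+1)/2$. With any less, the relative error is at least $1/\sqrt2$ on some system of condition number below 3. For $1\le N\le n/9$ the least storage exceeds $\lfloor (n+1)^2/4\rfloor$ by between $n^2/(108N)$ and $n^2/(4N)$. The assumption on signs cannot be dropped from the first result: we give a continuous method that depends on the signs and stores at most $(2n+1)^2/9$ numbers.

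## 1. Introduction

The ABS algorithms of Abaffy, Broyden and Spedicato [1, 2] solve a system

$$Ax=b,\qquad A=[a_1,\dots,a_n]^T\in\mathbb R^{n\times n},\quad b\in\mathbb R^n,\quad n\ge2, \tag{1.1}$$

by taking its equations in turn. An equation can be discarded once it has been used, because the iterate and the Abaffian matrix describe all solutions of the equations read so far. The storage of a method is the size of this description.

Two sizes are familiar. Huang's method [11] makes no choices and never breaks down on a nonsingular system, but it keeps about $n^2/2$ numbers. The implicit LX method [18] keeps only

$$s_0=\lfloor (n+1)^2/4\rfloor$$

numbers, but it has to choose pivots. Amini, Mahdavi-Amiri and Peyghami [4] also compress their Abaffian by a choice. At each step they select two indices with a nonzero $2\times2$ minor and delete the corresponding rows. This suggests two questions. Are such choices necessary for compression? If so, how many alternatives must a method have?

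Here we answer both questions for *sign-invariant* methods, whose stored data do not depend on the sign with which an equation is written. Let $S_N(n)$ be the least storage of a deterministic sign-invariant one-pass solver having at most $N$ pivot patterns at each step. Each pattern must be valid on an open set of data, on which the stored numbers are continuous. We prove that

$$S_1(n)=\frac{n(n+1)}2, \tag{1.2}$$

$$s_0+\frac{n^2}{108N}\ \le\ S_N(n)\ \le\ s_0+\frac{n^2}{4N}\qquad(1\le N\le n/9). \tag{1.3}$$

Within this class, Huang's method is therefore optimal up to $n$ numbers among methods without pivoting. To reach storage $n^2/4+O(n)$, a number of patterns of order $n$ is necessary and sufficient. The lower bounds allow arbitrary nonlinear encodings, dependence on the whole history of the computation, and unlimited work in each step. Equation (1.2) fails without sign invariance: a continuous method that remembers signs can manage with $4n^2/9+O(n)$ numbers.

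Earlier lower bounds for storage are of two kinds. Local dimension arguments in the manner of Abelson [3] lead to the value $s_0$, and do not distinguish methods that pivot from methods that do not. Counting arguments give bounds of order $n^2$ bits, up to logarithmic factors, for one pass [6, 7]. With repeated access to the matrix, nearly linear space is possible [14].

Our lower bounds are topological. The use of cup products to count the branches of an algorithm goes back to Smale [17]. The obstruction we use for a single branch is classical in immersion theory [9, 15]. For Grassmannians it was studied by Hiller and Stong [10], among others, and the normal bundle used in Lemma 3 comes from Lam [13]. The lower bound in (1.2) adapts these ideas to algorithms. For (1.3) we need a further result, that a high *power* of a dual Stiefel–Whitney class of large degree is nonzero (Lemma 4).

Section 2 defines the methods. In Section 3 we compress the Abaffian using $N$ patterns. Sections 4 and 5 contain the lower bounds in (1.2) and (1.3). Section 6 describes the method that remembers signs, and Section 7 compares the storage counts.

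## 2. One-pass methods and pivot patterns

Let $\mathcal D_k$ be the set of systems $D=(A_k,b^k)$ of $k$ equations in $n$ unknowns with $\operatorname{rank}A_k=k$. Put

$$d_k=k(n+1-k),\qquad \delta_k=k(n-k).$$

Both numbers are largest at $k=\lceil n/2\rceil$, where

$$d_k=s_0,\qquad \delta_k=\lfloor n^2/4\rfloor,\qquad d_k+\delta_k=n(n+1)/2. \tag{2.1}$$

Huang's method starts from $H=I$, $x=0$, and treats an equation $a^Tx=\beta$ by

$$p=Ha,\qquad x\leftarrow x+\frac{\beta-a^Tx}{a^Tp}\,p,\qquad H\leftarrow H-\frac{pp^T}{a^Tp}. \tag{2.2}$$

After $k$ steps, $H$ is the orthogonal projector onto the null space of $A_k$, and $x$ is the solution of least norm. The pair $(H,x)$ is continuous on all of $\mathcal D_k$.

The implicit LX method holds a set of $k$ pivot columns and the $d_k$ nontrivial entries of the corresponding reduced echelon form of $(A_k,b^k)$. These entries are continuous on the open set where the pivot columns are independent. The following definition covers both methods.

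**Definition 1.** A *one-pass method with storage $s$ and $N$ patterns* consists of the following.

(a) For each $k=1,\dots,n$, open sets $O_{k,1},\dots,O_{k,N}$ covering $\mathcal D_k$, and continuous maps $f_{k,j}:O_{k,j}\to\mathbb R^s$. Any pair $(j,f_{k,j}(D))$ with $D\in O_{k,j}$ is called a *state* of $D$. The empty system has one fixed state.

(b) For each $k<n$, an update rule. This is a function that takes any state of the first $k$ equations of a nonsingular system, together with equation $k+1$, and returns a state of the first $k+1$ equations.

(c) An output rule, which assigns a vector in $\mathbb R^n$ to each state of $n$ equations.

The method is *exact* if the output is always $A^{-1}b$. It is *sign-invariant* if every $O_{k,j}$ and $f_{k,j}$ is unchanged when any one equation is multiplied by $-1$. We write $S_N(n)$ for the least storage of an exact sign-invariant method with $N$ patterns.

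Both methods above are sign-invariant. Huang's has $N=1$ and $s=n(n+3)/2$. The implicit LX method has $N=\binom{n}{\lfloor n/2\rfloor}$ and $s=s_0$.

**Remark 1.** Openness means that a valid choice of pivots remains valid after a small perturbation of the data, as in [4]. It excludes patterns that can be used only when some quantity is exactly zero. Some regularity of the maps $f_{k,j}$ is needed, since otherwise all the data could be packed into one real number. The update and output rules are unrestricted. Their temporary workspace and fixed constants are not counted.

## 3. Compression of the Abaffian with $N$ patterns

Fix $k$ with $1\le k\le n$. Let $G$ be the set of orthogonal projectors of order $n$ with a $k$-dimensional null space, and let

$$M=\{(H,x): H\in G,\ Hx=0\}.$$

These are smooth real algebraic manifolds of dimensions $\delta_k$ and $d_k$, and $G$ is compact. We encode points of $M$ by combining two standard devices: colouring a barycentric subdivision, and Whitney's generic projection.

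**Lemma 1.** *Let $h=\lfloor\delta_k/N\rfloor$. There are open sets $M_1,\dots,M_N$ covering $M$ and continuous injections $\psi_j:M_j\to\mathbb R^{d_k+h}$, each with a continuous inverse on its image.*

**Proof.** Take a semialgebraic triangulation of $G$ [5, Chapter 9] and subdivide it barycentrically. Colour each new vertex by the dimension of the simplex of which it is the barycentre. There are $\delta_k+1\le N(h+1)$ colours, and the vertices of any simplex have distinct colours.

Divide the colours into $N$ classes of size at most $h+1$. Let $\mu_j(H)$ be the sum of the barycentric coordinates of $H$ at vertices of class $j$. Since $\sum_j\mu_j=1$, the open sets

$$M_j=\{(H,x)\in M:\mu_j(H)>0\}$$

cover $M$. Fix $j$ with $M_j$ nonempty. The set $C=\{(H,0):\mu_j(H)=1\}$ is compact and semialgebraic, of dimension at most $h$.

Consider the unit vectors that are parallel to a chord of $C$ or tangent to $M$ at a point of $C$. As $h\le\delta_k<d_k$, they form a semialgebraic set of dimension at most

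$$\max(2h,\ h+d_k-1)=d_k+h-1.$$

The linear maps from the ambient space of $M$ to $\mathbb R^{d_k+h}$ that annihilate a given unit vector have codimension $d_k+h$. Hence some linear map $\Lambda$ annihilates none of these vectors.

For some $\eta\in(0,1)$, the map $\Lambda$ is injective on the compact set

$$C_\eta=\{(H,x)\in M:\mu_j(H)\ge1-\eta,\ \|x\|\le\eta\}.$$

Otherwise there would be pairs of distinct points with equal images converging to two points of $C$. The limits would coincide, since $\Lambda$ is injective on $C$. A limit of the normalised differences would then be a unit tangent vector annihilated by $\Lambda$, which is impossible.

It remains to move $M_j$ into $C_\eta$. For $H$ with $\mu=\mu_j(H)>0$, define $\rho(H)$ by multiplying the barycentric coordinates outside class $j$ by $\eta$, and those in class $j$ by $(1-\eta(1-\mu))/\mu$. Then $\rho$ is a homeomorphism of $\{\mu_j>0\}$ onto $\{\mu_j>1-\eta\}$.

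Increasing $\eta$ to 1 deforms $\rho$ into the inclusion. By the homotopy invariance of vector bundles [12], there are linear isomorphisms $\Theta_H:\ker H\to\ker\rho(H)$ depending continuously on $H$. The map

$$\psi_j(H,x)=\Lambda\Big(\rho(H),\ \frac{\eta\,\Theta_Hx}{1+\|\Theta_Hx\|}\Big)$$

has the required properties. ∎

Write $M_{k,j}$ and $\psi_{k,j}$ for the sets and maps belonging to step $k$.

**Algorithm 1.**

(0) Set $H=I$, $x=0$ and $k=1$.

(1) Read equation $k$ and apply (2.2).

(2) Choose the least $j$ with $(H,x)\in M_{k,j}$. Keep only $j$ and $\psi_{k,j}(H,x)$.

(3) Recover $(H,x)$ by inverting $\psi_{k,j}$. If $k=n$, output $x$ and stop. Otherwise increase $k$ by one and go to (1).

The pair $(H,x)$ depends only on the solution set of the equations read, so the method is sign-invariant. Together with (2.1), this proves the following theorem.

**Theorem 1.** *For all $N\ge1$ we have $S_N(n)\le s_0+\lfloor n^2/(4N)\rfloor$. In particular, $S_1(n)\le n(n+1)/2$.*

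## 4. Methods without pivoting

Cohomology has coefficients in $\mathbb F_2$ throughout. For a real vector bundle $T$, we write $w(T)=1+w_1+w_2+\cdots$ for its Stiefel–Whitney class and $\bar w(T)=w(T)^{-1}$ for the dual class. We use three standard facts [12, 15].

**(F1)** We have $w(T\oplus T')=w(T)w(T')$. For line bundles, $w_1(L\otimes L')=w_1(L)+w_1(L')$.

**(F2)** Let $T$ have rank $d$ over a paracompact base $W$. Let $u$ be $w_1$ of the tautological line bundle over the projective bundle $P(T)$. Then $H^*(P(T))$ is a free $H^*(W)$-module with basis $1,u,\dots,u^{d-1}$, and $u^d=w_1u^{d-1}+\dots+w_d$.

**(F3)** The top class of a bundle with a nowhere zero section vanishes. Over a closed manifold, the top class is Poincaré dual to the zero set of any transversal section.

We first construct pairs of systems that a solver must tell apart. Let $1\le k<n$, and let $q=(q_1,\dots,q_k)$ be an orthonormal basis of a subspace $E\subset\mathbb R^n$. Put

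$$E'=E^\perp\oplus\mathbb R\subset\mathbb R^{n+1},\qquad T_E=\operatorname{Hom}(E,E'),$$

so that $\dim T_E=d_k$. Write $\tau\in T_E$ as $\tau(v)=(\Phi v,\,y^Tv)$, with $\Phi:E\to E^\perp$ and $y\in E$. Let $D(q,\tau)\in\mathcal D_k$ be the system

$$(q_i+\Phi q_i)^Tx=y^Tq_i,\qquad i=1,\dots,k. \tag{4.1}$$

Choose $z\in E^\perp$ and an orthonormal basis $p_1,\dots,p_{n-k}$ of $E^\perp$. Append the equations $p_i^Tx=p_i^Tz$ to both $D(q,\tau)$ and $D(q,-\tau)$. In the basis $(q,p)$, the two completed systems have the matrices

$$\begin{pmatrix}I&\pm\Phi^T\\0&I\end{pmatrix}, \tag{4.2}$$

and their solutions are

$$x_\pm=z\pm(y-\Phi^Tz). \tag{4.3}$$

If $\tau\ne0$, then $x_+\neq x_-$ for some $z$. Hence, *in an exact method, $D(q,\tau)$ and $D(q,-\tau)$ have no state in common.*

Let $F_k$ be the compact manifold of ordered $k$-tuples of mutually orthogonal lines in $\mathbb R^n$. Its points $[q]$ are the frames $q$ taken up to the signs of the $q_i$. The spaces $T_E$ form a vector bundle $T$ over $F_k$, and we write $\bar w_i=\bar w_i(T)$.

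Replacing $q_i$ by $-q_i$ multiplies equation $i$ of (4.1) by $-1$. For a sign-invariant method, the expression

$$g_j([q],\tau)=f_{k,j}(D(q,\tau))-f_{k,j}(D(q,-\tau)) \tag{4.4}$$

therefore depends only on $[q]$ and $\tau$. It is continuous where defined, and odd in $\tau$.

The next lemma is the classical obstruction to odd maps [9].

**Lemma 2.** *Let $W\subset F_k$ be open. Suppose that the sphere bundle of $T$ over $W$ admits a continuous map to $\mathbb R^s\setminus\{0\}$ that is odd on each fibre. Then $\bar w_i$ vanishes on $W$ for every $i\ge0$ with $d_k+i>s$.*

**Proof.** Write $d=d_k$. The map gives a nowhere zero section of the sum of $s$ copies of the dual tautological line bundle over $P(T|_W)$. By (F1) and (F3), $u^s=0$, and so $u^{d-1+i}=0$.

Let $c_l$ be the coefficient of $u^{d-1}$ when $u^{d-1+l}$ is written in the basis of (F2). Then $c_l=0$ for $-d<l<0$, and $c_0=1$. For $l\ge1$ we have $c_l=w_1c_{l-1}+\dots+w_dc_{l-d}$. Thus $c_i=\bar w_i|_W$, and this coefficient is zero. ∎

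**Proposition 1.** *If $1\le k<n$ and $\bar w_i^{\,N}\ne0$ in $H^*(F_k)$, then $S_N(n)\ge d_k+i$.*

**Proof.** Suppose that an exact sign-invariant method with $N$ patterns has storage $s<d_k+i$. The open sets $\{[q]:D(q,0)\in O_{k,j}\}$ cover $F_k$. Choose an open cover $W_1,\dots,W_N$ such that the closure of $W_j$ lies in the $j$-th of these sets.

By compactness there is $\eta>0$ such that $D(q,\tau)\in O_{k,j}$ whenever $[q]\in W_j$ and $\|\tau\|\le\eta$. So $g_j$ is defined on the bundle of spheres of radius $\eta$ over $W_j$. It has no zero there, because the method is exact.

By Lemma 2, $\bar w_i$ vanishes on each $W_j$, so it comes from a class in $H^i(F_k,W_j)$. The product of these $N$ classes lies in $H^*(F_k,\bigcup_jW_j)=0$. Hence $\bar w_i^{\,N}=0$, a contradiction. ∎

Taking $i=0$ gives $S_N(n)\ge s_0$. By Theorem 1, equality holds when $N>n^2/4$.

**Lemma 3.** *If $k=\lceil n/2\rceil$, then $\bar w_{\delta_k}\ne0$ in $H^*(F_k)$.*

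**Proof.** The bundle $T$ is pulled back from the Grassmannian of $k$-dimensional subspaces $E\subset\mathbb R^n$. The manifold $F_k$ is an iterated projective bundle over this Grassmannian. By (F2) it is enough to prove the assertion on the Grassmannian, which has dimension $\delta_k$.

Let $R=R_E$ be the reflection of $\mathbb R^{n+1}$ that equals $-1$ on $E$ and $1$ on $E'$. The skew-symmetric matrices of order $n+1$ split into those that anticommute with $R$ and those that commute with it. The first summand is isomorphic to $T_E$. Call the second $\nu_E$. Then $\bar w(T)=w(\nu)$, and by (2.1) the bundle $\nu$ has rank $\delta_k$. By (F3) it suffices to find a transversal section of $\nu$ with exactly one zero.

Let $J$ be the skew-symmetric tridiagonal matrix of order $n+1$ with ones above the diagonal, and put $e=e_{n+1}$. The vectors $e,Je,\dots,J^ne$ span $\mathbb R^{n+1}$. Consequently, for any matrix $X$,

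$$XJ+JX=0\ \text{ and }\ Xe=0\quad\Longrightarrow\quad X=0. \tag{4.5}$$

Consider the section

$$\zeta(E)=J+RJR=R(RJ+JR)\in\nu_E.$$

It vanishes at $E_0=\operatorname{span}(e_n,e_{n-2},\dots)$, which has dimension $k$, because $R_0=R_{E_0}$ is diagonal with alternating signs. Every $R_E$ fixes $e$. So (4.5), applied to $R_E-R_0$, shows that there is no other zero.

A tangent vector at $E_0$ is determined by the corresponding derivative $\dot R$, which satisfies $\dot Re=0$. The derivative of $\zeta$ in this direction is $R_0(\dot RJ+J\dot R)$. By (4.5) it vanishes only if $\dot R=0$. The derivative of $\zeta$ is thus an injective map between spaces of dimension $\delta_k$, and the zero is transversal. ∎

**Theorem 2.** *We have $S_1(n)=n(n+1)/2$. Moreover, consider any sign-invariant one-pass method with one pattern and storage $s<n(n+1)/2$. There is a system (1.1) with $b\ne0$ and $\operatorname{cond}_2(A)<3$ on which its output $\hat x$ satisfies*

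$$\|\hat x-A^{-1}b\|_2\ \ge\ \tfrac1{\sqrt2}\,\|A^{-1}b\|_2 .$$

**Proof.** By Theorem 1 we need only prove the second assertion. Let $k=\lceil n/2\rceil$. The map $g_1$ of (4.4) is defined on all of $T$. Restrict it to the sphere bundle of the norm $\max(\|\Phi\|_2,\|y\|_2)$. By (2.1) and Lemmas 2 and 3, it has a zero $([q],\tau)$ there.

Choose a unit vector $z\in E^\perp$ with $\|\Phi^Tz\|=\|\Phi\|_2$ and $y^T\Phi^Tz\le0$. Then $v=y-\Phi^Tz$ satisfies $\|v\|\ge1$.

The two completed systems have the same state after $k$ steps and the same remaining equations. They therefore receive the same output. By (4.3), this output is at distance at least $\|v\|$ from one of the solutions $z\pm v$. Both solutions have norm $(1+\|v\|^2)^{1/2}\le\sqrt2\,\|v\|$.

Finally, since $\|\Phi\|_2\le1$, the matrices (4.2) have condition number at most $(3+\sqrt5)/2<3$. ∎

**Remark 2.** The bound weakens gradually when some signs are remembered. Suppose that $N=1$, and that the state at step $k=\lceil n/2\rceil$ is invariant under sign changes of all but $r$ specified equations, where $n-2r\ge2$. Then an exact method has

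$$s\ \ge\ s_0+\lfloor (n-2r)^2/4\rfloor .$$

To see this, fix the exceptional vectors $q_i$ as $e_1,\dots,e_r$, and let the others vary in the span of the last $n-2r$ coordinate vectors. Both $E$ and $E'$ acquire a trivial summand of rank $r$. As $E\oplus E'$ is trivial, $T$ has the same Stiefel–Whitney class as the bundle of Lemma 3 for order $n-2r$. The proof of Lemma 2 now applies on this smaller base.

## 5. Methods with few pivot patterns

For $N$ patterns, Proposition 1 requires a class $\bar w_i$ of degree comparable to $n^2/N$ whose $N$-th power is nonzero. We compare two nearby steps of the method and show that such a class exists at one of them.

**Lemma 4.** *Let $N$ and $Q\ge2$ be powers of 2, and put $K=NQ$. Let $k_1$ and $k_2=k_1+Q/2$ be integers in $[K,\,n-K]$. Then for some $k\in\{k_1,k_2\}$ and some $i\ge QK/2$, we have $\bar w_i^{\,N}\neq0$ in $H^*(F_k)$.*

**Proof.** Let $Y$ be the manifold of $K$-tuples of mutually orthogonal lines $L_0,\dots,L_{K-1}$ in $\mathbb R^{2K}$, and put $t_l=w_1(L_l)$. For $k\in\{k_1,k_2\}$, map $Y$ into $F_k$ by appending the lines through $e_{2K+1},\dots,e_{K+k}$. It is enough to prove nonvanishing on $Y$.

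Over $Y$ we have

$$E=L_0\oplus\dots\oplus L_{K-1}\oplus\mathbb R^{k-K},\qquad T\oplus(E\otimes E)\cong E^{\oplus(n+1)}.$$

By (F1), $\bar w(T)$ is represented by the formal power series

$$B_k=\prod_{l,l'}(1+t_l+t_{l'})\ \prod_l(1+t_l)^{2(k-K)-n-1}$$

over $\mathbb F_2$. Since $Q$ is a power of 2,

$$B_{k_2}=B_{k_1}\prod_l(1+t_l^Q). \tag{5.1}$$

*A test for nonvanishing.* Inside $(\mathbb RP^{2K-1})^K$, the manifold $Y$ is the zero set of the inner products of pairs of lines. These are sections of the bundles $(L_l\otimes L_{l'})^*$, $l<l'$. They vanish transversally, since turning $L_l$ towards $L_{l'}$ changes only one of them to first order. By (F3), $Y$ is Poincaré dual to

$$\Delta=\prod_{l<l'}(t_l+t_{l'})=\sum_\pi\prod_lt_l^{\pi(l)}.$$

The last expression is the Vandermonde expansion, with $\pi$ running over the permutations of $\Omega=\{0,\dots,K-1\}$. The product of projective spaces has cohomology $\mathbb F_2[t]/(t_0^{2K},\dots,t_{K-1}^{2K})$. Hence a polynomial $g$ is nonzero on $Y$ whenever $g\Delta$ contains a monomial with all exponents below $2K$.

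*Extracting an $N$-th root.* Write each $l\in\Omega$ as $l=N\alpha_l+\beta_l$, with $0\le\alpha_l<Q$ and $0\le\beta_l<N$. Let $\Gamma$ be the group of permutations of $\Omega$ that preserve residues modulo $N$, and put

$$\Delta_0=\sum_{\pi\in\Gamma}\prod_lt_l^{\alpha_{\pi(l)}}.$$

For $I\subset\Omega$, define

$$c_k(I)=\text{the coefficient of }\ \prod_{l\in\Omega}t_l^{\alpha_l}\prod_{l\in I}t_l^{Q}\ \text{ in }B_k\Delta_0 .$$

The polynomial $\Delta_0$ is homogeneous of degree $\sum_l\alpha_l$. So only the homogeneous part $g$ of $B_k$ of degree $Q|I|$ contributes to $c_k(I)$.

We claim that $c_k(I)$ is also the coefficient of

$$\prod_{l\in\Omega}t_l^{\,l}\prod_{l\in I}t_l^{K} \tag{5.2}$$

in $g^N\Delta$. Indeed, $g^N=g(t_0^N,\dots,t_{K-1}^N)$, so a term of $\Delta$ can contribute to (5.2) only if $\pi\in\Gamma$. For these terms, cancel $\prod_lt_l^{\beta_l}$ and divide all exponents by $N$. This gives the claim.

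All exponents in (5.2) are below $2K$. Therefore

$$c_k(I)=1\quad\Longrightarrow\quad \bar w_{Q|I|}^{\,N}\ne0\ \text{ in }H^*(F_k). \tag{5.3}$$

*Finding a large set $I$.* We have $c_k(\emptyset)=1$, because $B_k$ has constant term 1 and only the identity in $\Gamma$ preserves every $\alpha_l$. Since $\alpha_l<Q$, relation (5.1) gives

$$c_{k_2}(I)=\sum_{I'\subset I}c_{k_1}(I').$$

Let $I_0$ be a set of largest size with $c_{k_1}(I_0)=1$. If $|I_0|\ge K/2$, then (5.3) completes the proof. Otherwise, calculating modulo 2,

$$\sum_{I\supset\Omega\setminus I_0}c_{k_2}(I)=\sum_{I'}2^{|I_0\setminus I'|}\,c_{k_1}(I')=\sum_{I'\supset I_0}c_{k_1}(I')=1.$$

So $c_{k_2}(I)=1$ for some $I\supset\Omega\setminus I_0$. This set has more than $K/2$ elements, and (5.3) applies again. ∎

The last step is the argument that shows the majority function to have maximal algebraic immunity; see [8].

**Theorem 3.** *For $1\le N\le n/9$, the least storage of an exact sign-invariant method with $N$ patterns satisfies*

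$$s_0+\frac{n^2}{108N}\ \le\ S_N(n)\ \le\ s_0+\frac{n^2}{4N}.$$

**Proof.** The upper bound is Theorem 1, and the case $N=1$ follows from Theorem 2. Let $N\ge2$.

Let $K$ be the largest power of 2 with $K\le4n/9$, so that $K>2n/9\ge2N$. Let $N'$ be the least power of 2 with $N'\ge N$. Then $N'<2N$ and $2\le N'\le K/2$. Hence $Q=K/N'$ satisfies $2\le Q\le K/2$. Since unused patterns may be added, $S_N(n)\ge S_{N'}(n)$.

Put

$$k_1=\Big\lceil\frac{n-Q/2}2\Big\rceil,\qquad k_2=k_1+\frac Q2 .$$

As $n-Q/2\ge2K$, both numbers lie in $[K,n-K]$. Both differ from $(n+1)/2$ by at most $Q/4+1/2\le Q/2$. So, for either of them,

$$d_k=\frac{(n+1)^2}4-\Big(k-\frac{n+1}2\Big)^2\ \ge\ s_0-\frac{Q^2}4\ \ge\ s_0-\frac{QK}8 .$$

Lemma 4 and Proposition 1, applied with $N'$, now give

$$S_N(n)-s_0\ \ge\ \frac{3QK}8=\frac{3K^2}{8N'}\ >\ \frac{3}{16N}\Big(\frac{2n}9\Big)^2=\frac{n^2}{108N}. \qquad∎$$

**Corollary 1.** *Let $C\ge1$. An exact sign-invariant method with storage at most $s_0+Cn$ has at least $n/(108C)$ patterns. With $n$ patterns, storage $s_0+n/4$ is enough.*

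**Remark 3.** Reading two equations per step, as in [4], lowers these bounds for sign-invariant methods by at most $2n+1$. Such a method can be made to read one equation at a time. Regard a pending equation as a polynomial of degree at most $n$, and store the $2n+1$ coefficients of its square. They are sign-invariant and determine the equation up to sign.

**Remark 4.** For exact methods, the proofs use only that the state after $k$ equations distinguishes different solution sets. The lower bounds on storage therefore also hold for sign-invariant methods that return the general solution of a full row rank system of $m$ equations. This requires $m\ge n/2$ in Theorem 2, and $m\ge3n/5$ in Theorem 3, so that the steps used in the proofs occur.

## 6. A method that remembers signs

Consider first $n=2$. The lines in the plane form a Möbius band, which needs three continuous coordinates. The *oriented* lines form a cylinder, which needs only two. We now show that orientation saves a fixed proportion of the storage for large $n$.

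The Gram–Schmidt process, applied one equation at a time, turns $D\in\mathcal D_k$ into an equivalent system

$$q_i^Tx=c_i,\qquad i=1,\dots,k, \tag{6.1}$$

with orthonormal $q_i$. The $q_i$ and $c_i$ depend continuously on $D$. We encode any orthonormal $k$-frame, together with any $c\in\mathbb R^k$, in

$$\ell_k=n+(n-1)+\dots+(n-k+1)=k(2n+1-k)/2$$

numbers. Embeddings of compact groups in small codimension are known [16], and we claim no priority for the embedding below.

Let $\theta(t)=t+\sqrt{1+t^2}$, a homeomorphism of $\mathbb R$ onto $(0,\infty)$. Let $\varphi_0$ be the empty code. For $k\ge1$, form

$$v=c_1q_1+\dots+c_{k-1}q_{k-1}+\theta(c_k)q_k .$$

Split its coordinates as $v=(v',v'')\in\mathbb R^{k-1}\times\mathbb R^{n-k+1}$, and define

$$\varphi_k(q_1,\dots,q_k;c)=\big(\varphi_{k-1}(q_1,\dots,q_{k-1};v'),\ v''\big)\in\mathbb R^{\ell_k}.$$

By induction, $\varphi_k$ is continuous and has a continuous inverse on its image. Indeed, the first component gives $q_1,\dots,q_{k-1}$ and $v'$, so $v$ is known. Then $c_i=q_i^Tv$ for $i<k$. What remains of $v$ has direction $q_k$ and length $\theta(c_k)$.

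**Algorithm 2.**

(1) For $k\le(2n+1)/3$, decode the previous state, orthonormalise equation $k$ to obtain (6.1), and store $\varphi_k(q;c)$.

(2) At the first larger $k$, decode the previous state and form $H=I-\sum_{i<k}q_iq_i^T$ and $x=\sum_{i<k}c_iq_i$.

(3) Continue from step (1) of Algorithm 1, with $N=1$.

**Theorem 4.** *Algorithm 2 is an exact one-pass method with one pattern. It is not sign-invariant, and its storage is at most $(2n+1)^2/9$, which is less than $n(n+1)/2$ for every $n\ge2$.*

**Proof.** Exactness and continuity follow from the construction. In the first phase the storage is $k(2n+1-k)/2$, which increases with $k$. In the second phase it is $d_k+\delta_k=k(2n+1-2k)$, which decreases for $k\ge(2n+1)/3$. Both expressions equal $(2n+1)^2/9$ at $k=(2n+1)/3$.

The inequality $(2n+1)^2/9<n(n+1)/2$ is equivalent to $n^2+n>2$. Theorem 2 then shows that the method cannot be sign-invariant. ∎

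## 7. Comparison of storage counts

Table 1 summarises the results.

| Method or class | Sign-invariant | Patterns | Storage between steps |
|---|---|---|---|
| Huang | yes | 1 | $n(n+3)/2$ |
| Best possible | yes | 1 | exactly $n(n+1)/2$ |
| Best possible | yes | $N\le n/9$ | $s_0+\Theta(n^2/N)$ |
| Best possible | yes | $N>n^2/4$ | exactly $s_0$ |
| Implicit LX | yes | $\binom n{\lfloor n/2\rfloor}$ | $s_0$ |
| Algorithm 2 | no | 1 | at most $(2n+1)^2/9$ |

*Table 1: Storage of exact one-pass methods, with $s_0=\lfloor(n+1)^2/4\rfloor$.*

Algorithms 1 and 2 show what is attainable under Definition 1. We make no claim about their arithmetic cost or their behaviour under rounding.

Two questions remain open. The constants in Theorem 3 differ by a factor of 27, although the bound of Theorem 1 is exact for $N=1$ and for $N>n^2/4$. Also, for methods without pivoting that may depend on the signs of all the equations, we do not know whether $4/9$ is the best coefficient of $n^2$, or even whether that coefficient must exceed $1/4$.
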